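# Heterogeneity-aware Gradient Coding from Doubly Logarithmically Many Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient coding lets a master recover an exact gradient from $m$ workers although any $s$ of them may fail. The computation time is minimized when loads are proportional to speeds. All workers then finish together, small fluctuations decide the order of their responses, and it pays to decode from as few responses as possible. In this paper we ask how few an optimal code can need. Let $L=m/(s+1)$. Suppose that the speeds have bounded ratio and that no worker needs more than a third of the data. We construct exactly optimal codes that decode from $O(\min\{m,\,L\log L+L\log\log m\})$ randomly ordered responses in expectation. We prove a matching lower bound for dispersed speeds, such as evenly spaced or random ones. For fixed $L$ the answer is therefore $\Theta(\log\log m)$, whereas group-based decoding needs polynomially many responses. We also determine the order when a slowdown factor $1+\varepsilon$ is allowed.

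## I. Introduction

A distributed gradient computation that waits for every worker is as slow as the slowest one. Gradient coding [2] stores each data partition on $s+1$ workers and combines the partial gradients so that any $s$ stragglers can be ignored. Wang, Guo, Tang, Li and Li [1] extended it to workers of different speeds. They proved that speed-proportional loads minimize the worst-case computation time, and gave a random code with these loads.

Many codes attain this optimum, and they behave differently when speeds fluctuate. The basic decoder of [1] waits for $m-s$ responses. To wait less, its authors search the allocation for *groups*, which are sets of workers that hold each partition exactly once. This suggests a question that they do not ask. *Among all optimal codes, what is the least expected number of responses needed for decoding?*

Put $L=m/(s+1)$. If the speeds are equal and $L$ is an integer, fractional repetition [2] needs $O(L\log L)$ responses, however large $m$ is. It relies on many workers sending the same message, which is impossible when their loads differ. We show that different loads have an unavoidable cost, but only a doubly logarithmic one.

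Our contributions, under the assumptions of Section III, are the following.

- For every speed profile we construct an optimal code that tolerates any $s$ stragglers and needs $O(\min\{m,\,L\log(L\log m)\})$ responses in expectation (Theorem 5).
- For dispersed speeds we prove that no choice of partitions, allocation and coefficients does better by more than a constant factor (Theorem 10).
- We extend both bounds to codes within a factor $1+\varepsilon$ of the optimal time. The inner $\log m$ is then replaced by $\log\min\{m,1/\varepsilon\}$.

Section II reviews related work and Section III formulates the problem. Section IV gives the construction, and Section V proves its optimality. Section VI compares it with earlier schemes, and Section VII concludes.

## II. Related Work

Most exact gradient codes are designed for the worst straggler pattern. They include the random cyclic code [2], Reed–Solomon and cyclic MDS codes [3], [4], and a polynomial code for arbitrary placements [5]. Their guarantee concerns any $m-s$ responses. The binary codes of [6], [7] decode from one complete class of workers, much as the groups of [1] do, but in general they give up exact load balance.

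Another line of work studies random stragglers. Clustering [8] increases the number of decodable patterns, and we use it as an outer layer. Wang, Liu and Shroff [9] show that, for identical workers, fractional repetition has asymptotically optimal load for exact recovery with high probability. Their converse finds a partition that no responding worker holds, and Lemma 6 adapts that argument. Missing partitions account for our $L\log L$ term. The $L\log\log m$ term comes from an algebraic obstruction, for which we know no precedent in gradient coding.

That obstruction is that a linear space of small dimension has few different support sizes. Shi, Zhu, Solé and Cohen [10] study the number of weights of a linear code, mainly in terms of the field size. We need a bound that does not depend on the field, and prove one in Lemma 7. Our construction uses classical theorems of Hall [11] and Rado [12]. The greedy decomposition in Lemma 9 is a subspace version of the extraction of spread families used for sunflower bounds [14].

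## III. Problem Formulation

### A. The Framework

There are $m$ workers with speeds $c_1,\dots,c_m\in[1,H]$. The data is divided into $k$ partitions of sizes $\mu_j>0$, with $\sum_j\mu_j=1$. For a set $J$ of partitions write $\mu(J)=\sum_{j\in J}\mu_j$. The master wants the sum of the partial gradients $\mathbf g_1,\dots,\mathbf g_k$.

The designer chooses $k$ and the sizes. For rational speeds our sizes are rational, so cutting the partitions into equal pieces gives a code in the equal-size model of [1].

### B. Gradient Coding Strategy

A *strategy* is a matrix $\mathbf B\in\mathbb R^{m\times k}$ with rows $\mathbf b_i$. Worker $i$ sends $\sum_jB_{ij}\mathbf g_j$ and has load $\ell_i=\mu(\operatorname{supp}\mathbf b_i)$. A set of workers *decodes* if its rows span the all-one vector $\mathbf 1$. A strategy is *robust* if the workers left after removing any $s$ of them decode. The *weight* of a vector is its number of nonzero entries.

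Put $d=s+1$ and
$$x_i=\frac{d\,c_i}{c_1+\dots+c_m}.$$
A strategy is *$\varepsilon$-optimal* if it is robust and $\ell_i\le(1+\varepsilon)x_i$ for all $i$. Every column of a robust strategy has weight at least $d$, so $\sum_i\ell_i\ge d$. Hence $\varepsilon=0$ forces $\ell_i=x_i$, which are the optimal loads of [1].

Throughout we assume
$$\max_i x_i\le \tfrac13,\qquad 0\le\varepsilon\le\tfrac15 .$$

### C. Problem Formulation

With loads $x_i$, all workers have the same nominal finishing time. Independent, identically distributed continuous fluctuations therefore make the order of responses uniformly random. We use this order for every $\varepsilon$.

Let $\tau(\mathbf B)$ be the expected length of the shortest prefix of the order that decodes. We want to determine
$$\tau^*=\inf\{\tau(\mathbf B):\mathbf B\text{ is }\varepsilon\text{-optimal}\}.$$

For the lower bound, we call the speeds *$\Gamma$-dispersed* if every interval $I$ of length $|I|\ge m^{-1/2}$ contains at most $\Gamma|I|m$ of them. Evenly spaced speeds in $[1,H]$, with $H>1$, are dispersed with $\Gamma=1+1/(H-1)$. By a Chernoff bound, independent samples from a bounded density are dispersed, for a constant $\Gamma$, with probability tending to one.

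Logarithms written $\log$ have base two. Subscripts on $O$, $\Omega$ and $\Theta$ show what the constants depend on.

**Table I. Symbols**

| Symbol | Definition |
|---|---|
| $m$, $s$ | Numbers of workers and of tolerated stragglers |
| $d$, $L$ | $s+1$ and $m/d$ |
| $x_i$, $\ell_i$ | Optimal and actual load of worker $i$ |
| $N$ | $\min\{m,1/\varepsilon\}$, with $N=m$ if $\varepsilon=0$ |
| $\tau(\mathbf B)$ | Expected number of responses needed |

## IV. Low-rank Gradient Coding Strategy

We first reduce early decoding to low rank. We then introduce components of rank at most two, and show that few of them can adjust all the loads. Finally we merge the components so that each worker sends one message.

### A. From Rank to Responses

**Lemma 1.** *Let $\mathbf B$ be block diagonal with at most $L$ blocks. Suppose that each block is robust on its own workers and has rank at most $R$. Then $\mathbf B$ is robust and*
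$$\tau(\mathbf B)\le 2L(R+\ln L+1)+1 .$$

*Proof.* Robustness is immediate. Draw workers with replacement, which can only increase the number of draws needed.

Fix a block, and let $V$ be the span of its rows drawn so far. If $V$ does not contain the all-one vector of the block, at least $d$ of its rows lie outside $V$. Otherwise, removing those rows would contradict robustness. So the next draw increases $\dim V$ with probability at least $1/L$.

The block is therefore undecoded after $n$ draws with probability at most
$$\Pr[\operatorname{Bin}(n,1/L)<R]\le 2^R\Big(1-\frac1{2L}\Big)^n\le e^{R-n/(2L)} .$$
Summing $\min\{1,Le^{R-n/(2L)}\}$ over $n\ge0$ gives the bound. ∎

### B. The Design

Consider a cluster of $M$ workers. A *component* is a matrix with $M$ rows and a nonnegative size attached to each column. We use two kinds.

A *repetition component* has one column, the indicator vector of a set of $d$ workers.

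For the second kind, let $P$ be a set of $h\le d+h/n$ workers, where $n\ge2$ divides $h$. An *$(n,\beta)$-step vector on $P$* is a vector $v$ such that:

- $v$ is supported on $P$, has sum zero, and satisfies $\|v\|_\infty\le\beta$;
- $v$ is constant on each part of a partition of $P$ into $n$ equal parts $P_1,\dots,P_n$.

Write $v^{(a)}$ for its value on $P_a$. Choose a set $Q$ of $d+h/n-h$ *helpers* outside $P$. Give the workers of $P_a$ the label $t_i=a$, and give the helpers distinct labels $t_i>n$.

The *step component* of $v$ has $n$ columns. Column $a$ has entries $t_i-a$ on $P\cup Q$, zeros elsewhere, and size $\beta-v^{(a)}$. Every column has weight $d$, and the total size is $n\beta$. The loads are
$$(n-1)\beta+v_i\ \text{ on }P,\qquad n\beta\ \text{ on }Q. \tag{1}$$

The rank is two, and the difference of two rows with labels $2$ and $1$ is $\mathbf 1$. On $P\cup Q$, a nonzero vector of the column space is an affine function of the label, so it vanishes on at most one label. Hence it has weight at least $d$ and vanishes on at most one helper. This is a polynomial code of degree one, as in [3], with repeated evaluation points.

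*Example 1.* For $d=5$, $h=6$ and $n=3$, the transpose of a step component is
$$\begin{bmatrix}0&0&1&1&2&2&3\\-1&-1&0&0&1&1&2\\-2&-2&-1&-1&0&0&1\end{bmatrix}.$$
Any two workers with different labels decode.

A step component makes $n$ adjustments of magnitude $\beta$ at the cost of $n\beta$ data. As the required adjustments shrink, we can afford a larger $n$, and this gives doubly exponential convergence. The parts must have exactly equal sizes, however. We obtain them from the following theorem.

**Hall's theorem** [11]. *If $h$ elements $g_1,\dots,g_h$ of an abelian group of order $h$, not necessarily distinct, sum to zero, then $g_i=a_i-a_i'$ for two enumerations $(a_i)$ and $(a_i')$ of the group.*

We also use the fact that real numbers with an integer sum can each be rounded up or down so that the sum is preserved.

**Lemma 2.** *Let $h\ge2$ be a power of two. There is a list of $G=O(1+\log\log\min\{h,1/\varepsilon\})$ pairs $(n_g,\beta_g)$, depending only on $h$ and $\varepsilon$, with $\sum_gn_g\beta_g\le42$ and the following property. Every zero-sum vector $z$ on a set $P$ of $h$ workers with $\|z\|_\infty\le1$ can be written as*
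$$z=v_1+\dots+v_G+z',$$
*where $v_g$ is an $(n_g,\beta_g)$-step vector on $P$ and $\|z'\|_\infty\le\varepsilon$.*

*Proof.* Define
$$E_0=0,\quad E_{l+1}=E_l+\lfloor E_l/2\rfloor+1,\quad e_l=2^{-E_l},\quad \nu_l=2^{\lfloor E_l/2\rfloor+2}.$$
Then $e_{l+1}=2e_l/\nu_l$. Round $l$ starts with a zero-sum remainder $z$ satisfying $\|z\|_\infty\le e_l$.

If $e_l\le\varepsilon$, we stop. Otherwise, if $\nu_l>h$, we output the remainder as an $(h,e_l)$-step vector and stop with $z'=0$.

In the remaining case, $n=\nu_l$ divides $h$. Round the numbers $z_i/e_{l+1}+n/2$ to integers $\xi_i\in[0,n]$ with sum $hn/2$. This sum is a multiple of $n$. Apply Hall's theorem to the elements $(\xi_i,0)$ of $\mathbb Z_n\times\mathbb Z_{h/n}$. We get
$$\xi_i=a_i-a_i'+n\gamma_i,$$
where each of $a$ and $a'$ takes every value in $\{0,\dots,n-1\}$ exactly $h/n$ times. The ranges force $\gamma_i\in\{0,1\}$, and summing over $i$ gives $\sum_i\gamma_i=h/2$. Therefore
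$$e_{l+1}\Big(\xi_i-\frac n2\Big)=e_{l+1}\Big(a_i-\frac{n-1}2\Big)+e_{l+1}\Big(\frac{n-1}2-a_i'\Big)+e_l(2\gamma_i-1).$$
The right side is a sum of two $(n,e_l)$-step vectors and one $(2,e_l)$-step vector. We output them. The new remainder has sum zero and norm at most $e_{l+1}$.

The pairs that are output do not depend on $z$. Round $l$ contributes at most $3\nu_le_l\le12\cdot2^{-E_l/2}$ to $\sum_g n_g\beta_g$, so the total is at most $12/(1-2^{-1/2})<42$. The bound on $G$ follows from $E_{l+1}\ge(3E_l+1)/2$. ∎

Next we merge components. We use the deficiency form of **Rado's theorem** [12]: *for finite nonempty sets of vectors $S_i$, $i\in I$, the largest rank obtained by choosing one vector from each set is*
$$\min_{X\subseteq I}\Big(\dim\operatorname{span}\bigcup_{i\in X}S_i+|I\setminus X|\Big).$$

**Lemma 3.** *Consider components whose row spaces contain their all-one vectors, and whose ranks sum to $R$. Suppose that their column spaces $C_g$ satisfy:*

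- *(P1) every nonzero vector of $C_g$ has weight at least $d$;*
- *(P2) $|\operatorname{supp}u\cup\operatorname{supp}u'|\ge d+R$ for all nonzero $u\in C_g$ and $u'\in C_{g'}$ with $g\ne g'$.*

*Multiply each row of each component by an independent uniform number in $(0,1)$, and place the components side by side. With probability one, the resulting matrix is robust and has rank $R$.*

*Proof.* Let $W$ be the direct sum of the row spaces. It has dimension $R$, and contains $\mathbf 1$ and every row of the new matrix. Fix a set $I$ of $M-s$ workers. It suffices to show that their rows span $W$ with probability one.

Let $S_i\subset W$ consist of the rows of worker $i$ in the separate components, padded with zeros. For $X\subseteq I$, let $\delta_g$ be the dimension of the subspace of $C_g$ that vanishes on $X$. The span of $\bigcup_{i\in X}S_i$ has codimension $\delta=\sum_g\delta_g$ in $W$. The complement of $X$ has $s+|I\setminus X|$ workers.

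If exactly one $\delta_g$ is positive, (P1) and the Singleton bound give $s+|I\setminus X|\ge d+\delta-1$. If at least two are positive, (P2) gives $s+|I\setminus X|\ge d+R$. In all cases $|I\setminus X|\ge\delta$.

By Rado's theorem, some choice of multipliers in $\{0,1\}$ gives rank $R$ on $I$. Thus some $R\times R$ minor on $I$ is a nonzero polynomial in the multipliers. It is nonzero with probability one. ∎

**Lemma 4.** *Let $\alpha>0$, $M\le m$, and $x\in[\alpha,\frac13]^M$ with $\sum_ix_i=d$. There is a robust strategy on $M$ workers with loads at most $(1+\varepsilon)x_i$ and rank $O_\alpha(\log\log N)$.*

*Proof.* Note that $3d\le M\le d/\alpha$.

Suppose first that $d$ is at most a constant $d_0(\alpha)$, chosen below. Lay arcs of lengths $x_i$ consecutively around a circle of length one, and cut at their endpoints. Each piece has $d$ holders. For such an allocation, the random coefficients of [1, Lemmas 2 and 3] give a robust strategy. Its rank is at most $M=O_\alpha(1)$.

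Now let $d>d_0(\alpha)$, and let $h$ be the power of two with $d/8<h\le d/4$.

*Step 1: bands.* Fix a set $P_0$ of $h/2$ workers. Cover the other workers by $f\le2M/h\le16/\alpha$ sets of size $h/2$ that avoid $P_0$. Adding $P_0$ to each set gives $f$ *bands* of size $h$.

Every zero-sum $z\in\mathbb R^M$ is a sum of zero-sum vectors, one on each band, of norm at most $f\|z\|_\infty$. To see this, assign each coordinate outside $P_0$ to one band containing it. In every band but the first, cancel the sum by a constant on $P_0$. The first band takes what remains.

*Step 2: reserving step components.* Put $K=\lceil21f^2/\alpha\rceil$. For each band and each pair $(n,\beta)$ of Lemma 2, reserve two *twin* step components with parameters $(n,f\beta/(4K))$. Fix for them a *pool* of $2(d+h/n-h)$ workers outside the band. Their helper sets will be the two halves of this pool.

The reserved components have total size $w\le21f^2/K\le\alpha$. By (1), their total load vector is a fixed vector $y$ plus the sum of their step vectors. The vector $y$ does not depend on how the pools are halved. It satisfies $0\le y_i\le w$ and $\sum_iy_i=dw$.

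*Step 3: coarse allocation.* Put $\rho=(1-w)/(2K)$. Since $w\le\alpha\le x_i\le\frac13$, the numbers $(x_i-y_i)/\rho$ lie in $[0,K]$. They sum to $2Kd$. Round them to integers $q_i$ with the same sum.

List the workers in order, repeating worker $i$ exactly $q_i$ times, and deal the list cyclically into $K$ further pools. Each pool receives $2d$ distinct workers. Its two halves will form twin repetition components, each of size $\rho$. These components give worker $i$ the load $\rho q_i$. The total size of all components is $2K\rho+w=1$.

*Step 4: fine allocation.* The vector $z=x-y-\rho q$ has sum zero and norm at most $1/(2K)$. Split it among the bands by Step 1. Apply Lemma 2, scaled by $f/(2K)$, on each band. Give half of each resulting step vector to each of the twins reserved for it.

Every load now differs from $x_i$ by at most $f^2\varepsilon/(2K)\le\varepsilon x_i$. The ranks of the components sum to
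$$R\le2K+4fG=O_\alpha(\log\log\min\{d,1/\varepsilon\}).$$

*Step 5: separation.* Halve the pools independently and uniformly at random. Let $Q_g$ be the half given to component $g$, and let $D_g$ be the set of all workers used by $g$. Every pool has between $3d/2$ and $2d$ members, and $|D_g|\le d+h/2\le9d/8$.

Property (P1) holds, and a nonzero $u\in C_g$ vanishes on at most one member of $Q_g$. So for nonzero $u'\in C_{g'}$,
$$|\operatorname{supp}u\cup\operatorname{supp}u'|\ge d+|Q_g\setminus D_{g'}|-1 .$$

If $g$ and $g'$ are twins, then $|Q_g\setminus D_{g'}|=|Q_g|\ge3d/4$. Otherwise, condition on $D_{g'}$. The pool of $g$ has at least $3d/8$ workers outside $D_{g'}$. Thus $|Q_g\setminus D_{g'}|$ is hypergeometric, with sample size at most $d$ and mean at least $3d/16$. Such a variable falls $a$ below its mean with probability at most $e^{-2a^2/d}$ [13]. Hence it is less than $d/8$ with probability at most $e^{-d/128}$.

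Choose $d_0(\alpha)\ge8$ so that $R^2e^{-d/128}<1$ and $R+1\le d/8$ whenever $d>d_0(\alpha)$. Then some halving satisfies (P2). Apply Lemma 3 and delete the columns of size zero. ∎

The whole scheme is as follows.

**Algorithm 1: Low-rank Coding Scheme**

1. Put $M_0=\lceil3H\rceil d$. If $m<M_0$, use one cluster. Otherwise split the workers into clusters with sizes in $[M_0,2M_0)$.
2. Give the clusters disjoint shares of the data, proportional to their total speeds.
3. On each share apply Lemma 4 with $\alpha=1/(8H^2)$. The target of worker $i$ is $dc_i$ divided by the total speed of its cluster.

In a cluster of $M$ workers the targets lie between $d/(HM)$ and $Hd/M$. They are at least $\alpha$, because $M\le8Hd$. They are at most $\frac13$, either because $M\ge3Hd$ or, when $m<M_0$, by our standing assumption. Multiplying a target by the cluster's share gives $x_i$. There are at most $L$ clusters, and $\tau\le m$ always holds. Lemmas 1 and 4 now give the upper bound.

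**Theorem 5.** *For all speeds in $[1,H]$ with $\max_ix_i\le\frac13$, Algorithm 1 gives an $\varepsilon$-optimal strategy with*
$$\tau(\mathbf B)=O_H\big(\min\{m,\ L\log(L\log N)\}\big).$$

## V. Optimality

Fix any $\varepsilon$-optimal strategy, and let $T_j$ be the support of column $j$. We have $|T_j|\ge d$ and $\sum_j\mu_j(|T_j|-d)\le\varepsilon d$. So the columns with $|T_j|>2d$ have total size at most $\varepsilon$, and contribute at most $2\varepsilon d$ to the total load.

Delete these columns. Every decoding set still decodes, so it suffices to bound $\tau$ for the reduced matrix. From now on $\mathbf B$, $\mathbf b_i$ and $\ell_i$ refer to that matrix, and $\bar\mu\ge1-\varepsilon$ is its total size. Since $\ell_i\le(1+\varepsilon)x_i$ and $\sum_i\ell_i\ge(1-2\varepsilon)d$, we have
$$|T_j|\le2d,\qquad\sum_i|\ell_i-x_i|\le4\varepsilon d,\qquad \frac{\ell_i}{\bar\mu}\le\varphi:=\min\Big\{\frac12,\frac{3H}{2L}\Big\}. \tag{2}$$

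Let $A_p$ contain each worker independently with probability $p$. Generate the order of responses from independent uniform times in $[0,1]$. The $n$-th smallest time has mean $n/(m+1)$ and is independent of the order. Hence, for every $p\in[0,1]$,
$$\tau(\mathbf B)=(m+1)\int_0^1\Pr[A_u\text{ does not decode}]\,du\ \ge\ mp\Pr[A_p\text{ does not decode}]. \tag{3}$$

### A. Missing Partitions

**Lemma 6.** *For all speeds, $\tau(\mathbf B)=\Omega_H(\min\{m,L\log L\})$.*

*Proof.* Put $\pi_j=\mu_j/\bar\mu$, $q=\varphi^{1/(4d)}$ and $p=1-q$. The variable
$$Z=\sum_j\pi_j\,q^{-|T_j|}\,\mathbb 1[T_j\cap A_p=\emptyset]$$
has mean one, and it vanishes when $A_p$ decodes.

By convexity, $q^{-a}\le1+aq^{-2d}/(2d)$ for $0\le a\le2d$. By (2),
$$\sum_{j,j'}\pi_j\pi_{j'}|T_j\cap T_{j'}|=\sum_i(\ell_i/\bar\mu)^2\le2d\varphi .$$
It follows that
$$\mathbb EZ^2=\sum_{j,j'}\pi_j\pi_{j'}q^{-|T_j\cap T_{j'}|}\le1+\varphi q^{-2d}=1+\sqrt\varphi .$$
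By Chebyshev's inequality, $A_p$ decodes with probability at most $\sqrt\varphi<\frac34$. Finally, $p\ge\frac12\min\{1,\ln(1/\varphi)/(4d)\}$ and $\ln(1/\varphi)=\Omega_H(\log L)$. Now apply (3). ∎

### B. Loads in a Small Subspace

**Lemma 7.** *Let $V\subseteq\mathbb R^k$ be a subspace of dimension at most $r$, and let $0<\eta\le1$. The numbers $\mu(\operatorname{supp}v)$, $v\in V$, can be covered by intervals of total length at most $(r+1)\eta$, each of length at least $2(\eta/2)^{2^r}$.*

*Proof.* Put $\delta_l=2(\eta/2)^{2^l}$. Then $\delta_{l+1}\le\delta_l/2$ and $\prod_{i<l}(\delta_i/2)=\delta_l/\eta$.

Regard the coordinates as linear functionals on $V$. A *flat* is a set of coordinates that contains every coordinate in its span. Its *rank* is the dimension of that span.

The zero set $Z$ of a vector $v\in V$ is a flat of rank at most $r$. Let $l\ge0$ be least such that some flat $F\subseteq Z$ of rank at most $l$ has $\mu(Z\setminus F)\le\delta_l$. Taking $F=Z$ shows that $l\le r$. By minimality, every flat $F'\subseteq F$ of rank $i<l$ satisfies
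$$\mu(F\setminus F')>\delta_i-\delta_l\ge\delta_i/2 .$$

In particular, $F$ has rank exactly $l$. Choosing a basis of $F$ one coordinate at a time shows that its ordered bases have total product measure at least $\delta_l/\eta$. Different flats have no basis in common, and all $l$-tuples together have measure at most one. So at most $\eta/\delta_l$ flats $F$ arise for a given $l$.

Each of them confines $\mu(Z)$, and hence $\mu(\operatorname{supp}v)$, to an interval of length $\delta_l\ge\delta_r$. Summing over $l=0,\dots,r$ proves the lemma. ∎

The proof works over any field. With equal sizes, it shows that a linear code of length $n$ and dimension $r\ge1$ has $O(r\,n^{1-2^{-r}})$ distinct weights.

For the next two lemmas, assume that the speeds are $\Gamma$-dispersed and that
$$N\ge N_0(H,\Gamma),\qquad L\le(\log N)^{1/10}, \tag{4}$$
where $N_0$ is a sufficiently large constant. Put
$$r=\lfloor\tfrac12\log\log N\rfloor,\qquad\sigma=2^{-\sqrt{\log N}/3}.$$

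**Lemma 8.** *A subspace of dimension at most $r$ contains the rows of at most $\sigma m$ workers.*

*Proof.* Apply Lemma 7 with
$$\eta=2N^{-2^{-r-1}}\le2\cdot2^{-\sqrt{\log N}/2}.$$
Each interval has length at least $2N^{-1/2}$. Double every interval about its center.

By (2) and $\varepsilon\le1/N$, at most $4m/\sqrt N$ workers have $|\ell_i-x_i|>N^{-1/2}$. Every other worker whose row lies in the subspace has $x_i$ in a doubled interval.

The ratio $c_i/x_i$ is the same for all workers and lies in $[L,HL]$. The corresponding intervals of speeds thus have lengths at least $m^{-1/2}$, and total length at most $2HL(r+1)\eta$. By dispersion, the fraction of workers in question is at most
$$2\Gamma HL(r+1)\eta+4/\sqrt N .$$
By (4), this is at most $\sigma$. ∎

### C. The Lower Bound

Lemma 8 concerns subspaces of dimension $r$, whereas we want a bound of order $Lr$. The additional factor $L$ comes from the fact that each column has at most $2m/L$ nonzero entries.

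**Lemma 9.** *Put $\lambda=r/(10^6H)$ and $p=\lambda/d$. Then $A_p$ decodes with probability less than $\frac12$.*

*Proof.* Write $A=A_p$, $t=pm=\lambda L$ and $\Lambda=20(1+t)e^t$. By (4) we have $p\le1$, $r\ge4$ and $t\le(\log N)^{1/5}$.

*Step 1: classes.* Initially all workers are unclassified. For a subspace $V$, let $Z(V)$ be the set of unclassified workers with rows in $V$.

While unclassified workers remain, choose $V$ to maximize $|Z(V)|\Lambda^{-\dim V}$. If $\dim V\le r$, stop. Otherwise make $Z(V)$ a *class*, put $V_i=V$ for each of its members, and repeat.

At the end, every subspace $U$ has two properties.

- (i) If a class has space $V\not\subseteq U$, at most a fraction $1/\Lambda$ of the class has rows in $U$. This follows by comparing $V$ with $V\cap U$ at the time $V$ was chosen.
- (ii) At most $\sigma m\Lambda^{\dim U}$ unclassified workers have rows in $U$. This follows from the stopping rule and Lemma 8.

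*Step 2: accidental dependencies.* For a set $Y$ of workers, let $W_Y$ be the span of $\mathbf 1$ and their rows. Call a pair $(Y,i)$ with $i\notin Y$ *accidental* if $\mathbf b_i\in W_Y$ and either $i$ is unclassified or $V_i\not\subseteq W_Y$.

By (i) and (ii), a fixed $Y$ belongs to at most $m/\Lambda+\sigma m\Lambda^{|Y|+1}$ accidental pairs. The expected number of accidental pairs with $Y\cup\{i\}\subseteq A$ and $|Y|+1\le10t$ is therefore at most
$$te^t\Big(\frac1\Lambda+\sigma\Lambda^{10t}\Big)\le\frac1{20}+\sigma\,2^{O(1+t^2)}\le\frac1{10}.$$
The last step uses $t^2\le(\log N)^{2/5}$. Also $\Pr[|A|>10t]\le\frac1{10}$. So $A$ contains an accidental pair with probability at most $\frac15$.

*Step 3: structure of a decoding set.* Suppose that $A$ decodes and contains no accidental pair. Let $X\subseteq A$ be a minimal decoding set, and put $\kappa=|X|$. Its members hold all partitions, so (2) gives $\kappa\ge1/\varphi\ge L/(2H)$.

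By minimality, every row of $X$ has a nonzero coefficient in the expression for $\mathbf 1$. Thus, for each $i\in X$, the space $W_{X\setminus\{i\}}$ equals the span of the rows of $X$. Since $(X\setminus\{i\},i)$ is not accidental, $i$ is classified and $V_i$ lies in that span, which has dimension at most $\kappa$.

For a set $Y$ of classified workers define
$$U_Y=\sum_{i\in Y}V_i,\qquad F(Y)=\{i\text{ classified}:\dim(V_i\cap U_Y)\ge r/2\}.$$
Start with $Y=\emptyset$. While some member of $X$ lies outside $F(Y)$, add it to $Y$. Each addition increases $\dim U_Y$ by more than $r/2$, because $\dim V_i>r$. We end with
$$Y\subseteq X\subseteq F(Y),\qquad|Y|\le2\kappa/r,\qquad\dim U_Y\le\kappa. \tag{5}$$

*Step 4: the size of $F(Y)$.* Let $Y$ be any set of classified workers with $\dim U_Y\le\kappa$. Choose a set $J$ of at most $\kappa$ columns onto which $U_Y$ projects injectively.

The set $F(Y)$ is a union of classes. The space of each of these classes has a projection on $J$ of dimension at least $r/2$. So there are at least $r/2$ columns of $J$ in which that space does not vanish identically. By (i), at least half of the class is nonzero in each such column.

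The columns of $J$ contain at most $2d\kappa$ nonzero entries. Hence
$$|F(Y)|\le8d\kappa/r .$$

*Step 5: the union bound.* Fix $\kappa\ge L/(2H)$. Fix a set $Y$ of $y\le2\kappa/r\le\kappa/2$ classified workers with $\dim U_Y\le\kappa$. The probability that $A$ contains $Y$ and $\kappa-y$ further members of $F(Y)$ is at most
$$p^y\,\frac{(8\lambda\kappa/r)^{\kappa-y}}{(\kappa-y)!}\le p^y\Big(\frac{16e\lambda}r\Big)^{\kappa/2}.$$
Since $r^{2/r}\le e$ and $t/r\le\kappa$, the sum of $p^{|Y|}$ over these sets is at most
$$\sum_{y\le2\kappa/r}\frac{t^y}{y!}\le r^{2\kappa/r}e^{t/r}\le e^{2\kappa}.$$
Also $e^2\sqrt{16e\lambda/r}<\frac1{20}$. So $A$ contains sets as in (5) with probability at most $\sum_{\kappa\ge1}20^{-\kappa}=\frac1{19}$.

Altogether, $A$ decodes with probability at most $\frac15+\frac1{19}<\frac12$. ∎

**Theorem 10.** *Let the speeds lie in $[1,H]$, be $\Gamma$-dispersed, and satisfy $\max_ix_i\le\frac13$. For every $\varepsilon\in[0,\frac15]$,*
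$$\tau^*=\Theta_{H,\Gamma}\big(\min\{m,\ L\log L+L\log\log N\}\big),\qquad N=\min\{m,1/\varepsilon\}.$$

*Proof.* The upper bound is Theorem 5. If (4) fails, then $\log\log N=O_{H,\Gamma}(\log L)$, and Lemma 6 gives the lower bound. If (4) holds, then $\log L\le\log\log N$. Lemma 9 and (3) then give $\tau(\mathbf B)\ge\lambda L/2=\Omega_H(L\log\log N)$. ∎

## VI. Performance Comparisons

We compare the schemes analytically, for $\varepsilon=0$, fixed $L$ and growing $m$.

The group-based scheme of [1] keeps pairwise disjoint groups. There are at most $d$ of them, since each partition has $d$ holders. Each has at least three workers, since $x_i\le\frac13$. So some group is complete after $n$ responses with probability at most $d(n/m)^3$, and completing one takes $\Omega(m^{2/3})$ responses in expectation.

**Table II. Expected number of responses for fixed $L$**

| Scheme | Speeds | Responses |
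|---|---|---|
| Fractional repetition [2] | Equal, with $L$ an integer | $O(1)$ |
| Threshold decoding [1], [5] | Unequal allowed | $m-s$ |
| Decoding from a group [1] | Unequal allowed, if groups exist | $\Omega(m^{2/3})$ |
| Algorithm 1 | Bounded ratio | $O(\log\log m)$ |
| Every optimal strategy | Bounded ratio, dispersed | $\Omega(\log\log m)$ |

*Example 2.* Let $m=4(s+1)$. With equal speeds, fractional repetition needs at most $4(1+\frac12+\frac13+\frac14)=\frac{25}3$ responses in expectation, for every $m$. With speeds evenly spaced in $[1,2]$, no bound independent of $m$ is possible, and the optimum is $\Theta(\log\log m)$. A slowdown of $1+\varepsilon$, with $1/m\le\varepsilon\le\frac15$, changes the optimum to $\Theta(\log\log(1/\varepsilon))$.

## VII. Conclusion

We determined, up to constant factors, how many randomly ordered responses an optimal gradient code needs when worker speeds are dispersed. Beyond the cost of collecting every partition, matching the loads to the speeds costs $L\log\log m$ responses. A subspace of dimension $r$ can resolve loads only to a precision doubly exponential in $r$. Step components reach a precision of this form while keeping tolerance of any $s$ stragglers.

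The result is asymptotic. Its constants are large, and we have not evaluated the scheme experimentally. It concerns the linear one-message strategies of [1], with bounded speed ratio and loads at most one third. For equal speeds with $L$ not an integer, Theorem 5 and Lemma 6 still apply, but we do not know whether the $\log\log m$ term is necessary.
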